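# ROBUST-SAFE DEPLOYMENT FROM ONE PENALTY: WHERE THE CERTIFICATE COMES FROM AND WHY IT IS EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Censored poker records confine an opponent to a polytope of plans. The main theorem of *Safe Probing of Censored Showdown Records* says that one linear program (LP-R) finds the safe plan with the best worst-case value over this polytope and certifies that value from a finite sample. Its original proof rests on linear programming duality. This note proves the whole theorem without assuming duality, Farkas' lemma, separation, or the minimax theorem. We let the opponent violate every constraint at a quadratic cost. The scaled violations at a minimizer form a certificate, and one identity computes its value. The identity shows both that the certificate is exact when the polytope is nonempty and that LP-R is unbounded when it is empty. The only tools are compactness and the vanishing of the gradient at an unconstrained minimum.

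## 1 INTRODUCTION

A poker agent never sees the cards that its opponent folds. Its records therefore leave a set of opponent plans open. The agent wants a response that does well against this whole set and stays within an exploitability budget even if the set is wrong.

Anonymous (2026), the *source paper*, solves this problem in its Theorem 6.8. We take that result as its main theorem, since it converts the identified set into the guarantee behind the headline experiments. The original proof appeals to duality three times: for the safety constraint, for the worst case over the set, and for the empty set. These appeals carry the difficulty. Indeed, the first part of the theorem already implies Farkas' lemma (Proposition 5.2), so proofs should be compared with that work included.

The usual complete route proves Farkas' lemma, derives strong duality from it, and treats infeasibility by a further argument. Because opponent plans form a bounded set, one short calculation can replace all three stages.

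- **We construct** the certificate from the violations of a penalized opponent. One formula for its value covers empty and nonempty sets together (Lemma 4.1).
- **We deduce** all four parts of the theorem, with no rank, interior-point, or nondegeneracy assumption (Theorem 5.1).

Appendix A contains the proofs, which use no result from any cited paper.

## 2 RELATED WORK

The nearest work in method is that of Korman et al. (2013), who prove linear programming duality by quadratic penalization. Reading multipliers off a penalized minimizer is the device of McShane (1973). Bertsekas & Ozdaglar (2002) track the signs of the violations along such a sequence and obtain multipliers for linear constraints. That a finite penalty parameter already gives an exact dual solution is known from Mangasarian & Meyer (1979) and Mangasarian (2004), where it is derived with duality theory in hand.

We borrow these ideas. Our contribution is the shortcut in identity (2), which evaluates the certificate of a *finite* penalty at the *limit* of the minimizers. The multipliers need not be bounded, normalized, or passed to a limit, and the limit point need not be shown feasible beforehand. The theorem and its pathwise coverage argument belong to the source paper. Appendix B compares the complete proofs (Table 1) and lists related game-theoretic work.

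## 3 PRELIMINARIES

Consider a finite two-player zero-sum game with perfect recall, in sequence form (von Stengel, 1996). The hero's and the opponent's plans form the sets

$$X=\{x\ge 0: Ex=e\},\qquad Y=\{y\ge 0: Fy=f\},$$

and the hero's payoff is $x^TAy$. The coordinates of a plan are products of action probabilities, so both sets are nonempty and compact. We use nothing else about the game. Norms are Euclidean, and $z_+$ is the coordinatewise positive part of $z$.

Evidence about the true opponent $y^*\in Y$ takes the form

$$U=\{y\in Y: Gy\le g\}.$$

If $\Phi y$ is the distribution of a probe's observable record against $y$, the source paper takes $G=[\Phi;-\Phi]$. Exact moments $m$ give $g=[m;-m]$. Confidence bounds $l_n,u_n$ give $g=[u_n;-l_n]$ and a random set $U_n$. We allow arbitrary $(G,g)$, including the system with no rows, for which $U=Y$. Data-dependent quantities are understood to be measurable.

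For $U\ne\emptyset$ put $v_U(x)=\min_{y\in U}x^TAy$. This function is continuous, because

$$|v_U(x)-v_U(x')|\le \|x-x'\|\max_{y\in Y}\|Ay\|.$$

Hence the game value $v^*=\max_{x\in X}v_Y(x)$ is attained. Fix any maximizer $x^{\mathrm N}$, a *Nash plan*. Exploitability is $\mathrm{expl}(x)=v^*-v_Y(x)$. For $\varepsilon\ge0$, the safe set $X_\varepsilon=\{x\in X:\mathrm{expl}(x)\le\varepsilon\}$ is compact and contains $x^{\mathrm N}$.

**Definition 3.1** (Certificate)**.** A *certificate* for a vector $c$ is a pair $(w,s)$ with $s\le0$ and $F^Tw+G^Ts\le c$. Its *value* is $f^Tw+g^Ts$.

Every certificate gives a lower bound:

$$c^Ty\ \ge\ w^TFy+s^TGy\ \ge\ f^Tw+g^Ts\qquad\text{for all }y\in U. \tag{1}$$

## 4 VIOLATIONS ARE CERTIFICATES

**Lemma 4.1** (Exact or unbounded)**.** *For every $G$, $g$ and $c$, one of the following holds:*

- *(i) some certificate for $c$ has value $c^T\bar y$ for a point $\bar y\in U$;*
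- *(ii) $c$ has certificates of arbitrarily large value.*

To construct the certificates, write $U=\{y:My\ge b\}$ with

$$M=[F;-F;-G;I],\qquad b=[f;-f;-g;0].$$

For $k=1,2,\dots$, let the opponent minimize

$$Q_k(y)=\frac{c^Ty}{k}+\frac12\|r(y)\|^2,\qquad r(y)=(b-My)_+,$$

over *all* real vectors $y$. The certificate is $k$ times the violation $r(y_k)$ at a minimizer $y_k$.

The minimizer may be infeasible while the certificate is exact. For example, take the single flow constraint $y=1$ and $c=1$. Then $y_k=1-1/k$ is never a plan, yet $w=k(1-y_k)=1$ is exact for every $k$.

## 5 THE SINGLE PROGRAM AND ITS FINITE-SAMPLE GUARANTEE

For a budget $\varepsilon\ge0$, the program in the variables $(x,w,s,q)$ is

$$\begin{aligned}\text{(LP-R)}\qquad \max\quad & f^Tw+g^Ts\\ \text{s.t.}\quad & Ex=e,\quad x\ge0,\\ & F^Tw+G^Ts\le A^Tx,\quad s\le 0,\\ & F^Tq\le A^Tx,\quad f^Tq\ge v^*-\varepsilon .\end{aligned}$$

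**Theorem 5.1** (Robust-safe response; Theorem 6.8 of the source paper)**.** *Let $\varepsilon\ge0$. In (a)–(c), assume $U\neq\emptyset$.*

*(a) Every hero plan $x$ satisfies*

$$\min_{y\in U}x^TAy=\max\{f^Tw+g^Ts:\ F^Tw+G^Ts\le A^Tx,\ s\le0\}.$$

*(b) LP-R attains its optimum, which equals $R(\varepsilon)=\max_{x\in X_\varepsilon}\min_{y\in U}x^TAy$. The plan in any optimal solution attains $R(\varepsilon)$.*

*(c) $R(\varepsilon)\ge v^*$.*

*(d) Let $U=U_n$ be random, with $P(y^*\in U_n)\ge1-\alpha$. LP-R is feasible on every sample path. It lacks a finite optimum exactly when $U_n=\emptyset$, in which case it is unbounded and $y^*\notin U_n$. Let $(\hat x,\hat w,\hat s,\hat q)$ be any optimal solution if one exists. Otherwise fall back to $x^{\mathrm N}$ with an equilibrium certificate of value $v^*$. Then*

$$P\big(\hat x^TAy^*\ge f^T\hat w+g^T\hat s\big)\ge1-\alpha,$$

*and $\mathrm{expl}(\hat x)\le\varepsilon$ on every path. The fallback certificate exists and is valid against every opponent in $Y$.*

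The case $U=Y$ of (a) also gives the exploitability certificate, Theorem 3.3 of the source paper. The next statement is not needed for the theorem. It shows that any proof of (a) must either do the work of Farkas' lemma or import it.

**Proposition 5.2** (Part (a) contains Farkas' lemma)**.** *Part (a), even for games with a single move, implies the following. If $c^Tz\ge0$ whenever $z\ge0$ and $Hz\le0$, then $H^Ts\le c$ for some $s\le0$.*

## REFERENCES

Anonymous. Safe probing of censored showdown records: What an agent can learn and how to act on it. Submission to ICLR 2027, 2026.

David Bartl. A very short algebraic proof of the Farkas lemma. *Mathematical Methods of Operations Research*, 75:101–104, 2012.

Martino Bernasconi-de-Luca, Federico Cacciamani, Simone Fioravanti, Nicola Gatti, Alberto Marchesi, and Francesco Trovò. Exploiting opponents under utility constraints in sequential games. *Advances in Neural Information Processing Systems*, 34, 2021.

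Dimitri P. Bertsekas and Asuman E. Ozdaglar. Pseudonormality and a Lagrange multiplier theory for constrained optimization. *Journal of Optimization Theory and Applications*, 114:287–343, 2002.

Trevor Davis, Kevin Waugh, and Michael Bowling. Solving large extensive-form games with strategy constraints. In *AAAI*, 2019. arXiv:1809.07893.

Anders Forsgren and Margaret H. Wright. An elementary proof of linear programming optimality conditions without using Farkas' lemma. arXiv:1407.1240, 2014.

Jiaxing Guo. Safe observation capacity for opponent exploitation under showdown censoring. arXiv:2608.09954, 2026.

Wouter Kager. A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678, 2022.

Jonathan Korman, Robert J. McCann, and Christian Seis. A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022, 2013.

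Boning Li and Longbo Huang. Agents that certify their own exploits: Confidence-scheduled restricted responses for safe opponent exploitation. arXiv:2607.28520, 2026.

O. L. Mangasarian. A Newton method for linear programming. *Journal of Optimization Theory and Applications*, 121:1–18, 2004.

O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6):745–752, 1979.

E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

Bernhard von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

Bernhard von Stengel. Zero-sum games and linear programming duality. arXiv:2205.11196, 2022.

## A PROOFS

**Proof of Lemma 4.1.** Take $M,b,r,Q_k$ as in Section 4.

*Minimize.* If $Md\ge0$, then $d\ge0$ and $Fd=0$, so $Y+d\subseteq Y$. As $Y$ is nonempty and bounded, $d=0$. Hence $\delta=\min_{\|d\|=1}\|(-Md)_+\|$ is positive, and

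$$\|r(y)\|\ \ge\ \|(-My)_+\|-\|b\|\ \ge\ \delta\|y\|-\|b\|.$$

Thus $Q_k(y)\ge\frac12\|r(y)\|^2-\|c\|\|y\|\to\infty$ as $\|y\|\to\infty$, uniformly in $k$, while $Q_k(0)$ does not depend on $k$. So the functions $Q_k$ have global minimizers $y_k$, all in one ball. Restrict $k$ to a subsequence along which $y_k\to\bar y$.

*Differentiate.* The function $\tau\mapsto\frac12(\tau_+)^2$ has the continuous derivative $\tau_+$. The equation $\nabla Q_k(y_k)=0$ therefore reads

$$M^Tt_k=c,\qquad\text{where } t_k=k\,r(y_k)\ge0.$$

Split $t_k=[t^1;t^2;t^3;t^4]$ along the blocks of $M$, and put $w=t^1-t^2$ and $s=-t^3$. Then $F^Tw+G^Ts=c-t^4\le c$, so $(w,s)$ is a certificate. Its value is $b^Tt_k$.

*Evaluate.* For all large $k$, each of the finitely many rows of $My\ge b$ that is strict at $\bar y$ also holds at $y_k$, so $t_k$ vanishes on those rows. On every other row, $b-M\bar y$ equals $r(\bar y)$. Therefore

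$$b^Tt_k\ =\ c^T\bar y+t_k^T(b-M\bar y)\ =\ c^T\bar y+k\,r(y_k)^Tr(\bar y). \tag{2}$$

If $r(\bar y)=0$, then $\bar y\in U$ and (2) gives (i). Otherwise $r(y_k)^Tr(\bar y)\to\|r(\bar y)\|^2>0$, and (2) gives (ii). □

**Proof of Theorem 5.1.** (a) Apply Lemma 4.1 to $c=A^Tx$. Since $U\ne\emptyset$, inequality (1) excludes (ii). By (1) again, the point and the certificate in (i) are both optimal. When $G$ has no rows, this says

$$v_Y(x)=\max\{f^Tq:F^Tq\le A^Tx\}. \tag{3}$$

(b) Fix $x\in X$. The variables $q$ and $(w,s)$ then occur in separate constraints of LP-R. By (3), a feasible $q$ exists exactly when $x\in X_\varepsilon$. By (a), the best $(w,s)$ has value $v_U(x)$. So LP-R maximizes the continuous function $v_U$ over the nonempty compact set $X_\varepsilon$.

(c) Since $U\subseteq Y$, we have $R(\varepsilon)\ge v_U(x^{\mathrm N})\ge v_Y(x^{\mathrm N})=v^*$.

(d) Let $q^{\mathrm N}$ attain (3) at $x^{\mathrm N}$. The fallback $(x^{\mathrm N},q^{\mathrm N},0,q^{\mathrm N})$ is feasible for every $(G,g)$. Its value is $v^*$, which $x^{\mathrm N}$ guarantees against all of $Y$.

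If $U_n\ne\emptyset$, part (b) gives an optimal solution. If $U_n=\emptyset$, then $y^*\notin U_n$ and case (i) of the lemma is impossible. Case (ii) with $c=A^Tx^{\mathrm N}$ then makes LP-R unbounded, with $(x,q)$ held at $(x^{\mathrm N},q^{\mathrm N})$.

On every path the output is feasible for LP-R, so $\hat x\in X_\varepsilon$ by (3). On the event $\{y^*\in U_n\}$, which has probability at least $1-\alpha$, inequality (1) gives $\hat x^TAy^*\ge f^T\hat w+g^T\hat s$. □

**Proof of Proposition 5.2.** Let the hero have no move. The opponent picks $j\in\{0,\dots,p\}$ and pays $c_j$, where $c=(c_1,\dots,c_p)$ and $c_0=0$. The flow constraints are $y_\emptyset=1$ and $\sum_{j=0}^p y_j-y_\emptyset=0$. Define $U$ by $H(y_1,\dots,y_p)^T\le0$.

The plan that picks $0$ lies in $U$, so by hypothesis the minimum payoff over $U$ is $0$. Part (a) gives a certificate $(w_1,w_2,s)$ of value $w_1=0$. Its inequality in column $\emptyset$ is $w_1-w_2\le0$, so $w_2\ge0$. Its inequality in column $j\ge1$ is $w_2+(H^Ts)_j\le c_j$. Hence $H^Ts\le c$. □

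## B ADDITIONAL RELATED WORK

To make the original proof self-contained, one can start from a short proof of Farkas' lemma, such as that of Bartl (2012) or Kager (2022), and continue with Propositions 1–3 of von Stengel (2022). Table 1 lists the steps. A reader who grants duality already has a short derivation in the source paper. The simplification claimed here concerns the complete argument.

Table 1: The work behind Theorem 5.1.

| Step | Original proof, with duality proved | This note |
|---|---|---|
| Existence of multipliers | Farkas' lemma, by induction (Bartl) or by closedness of a cone and a nearest point (Kager) | $\nabla Q_k(y_k)=0$ |
| Exact, attained value | Farkas' lemma for the joint primal–dual system, then cases on a scaling multiplier | (2) with $r(\bar y)=0$ |
| Empty set | Duality for an auxiliary program, giving an improving ray | (2) with $r(\bar y)\neq0$ |

Other routes also avoid Farkas' lemma. Forsgren & Wright (2014) perturb the constraints to handle degeneracy. Bertsekas & Ozdaglar (2002) start from a feasible minimizer, take a limit of normalized multipliers, and then exclude a zero multiplier on the objective. Identity (2) needs none of these steps.

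On the game side, Davis et al. (2019) study extensive-form games with strategy constraints, and Bernasconi-de-Luca et al. (2021) turn a confidence region for the opponent into linear inequalities on the agent's plan. Guo (2026) deploys a safe robust response under showdown censoring, describing the safe set through sequence-form duality. Li & Huang (2026) certify each candidate response by a best-response computation.

## C CONCLUSION

The robust-safe response theorem follows from minimizing a quadratic penalty and evaluating its scaled violations at a limit point. If that point is feasible, the violations give an exact certificate, which supplies both the robust value and the safety constraint. If it is infeasible, they make LP-R unbounded, which identifies the paths that need the Nash fallback.
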